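# Near-Optimal Gaussian Mixture Reduction in Total Variation in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian mixture reduction (GMR) replaces a mixture of $N$ Gaussians on $\mathbb R^d$ by a mixture of $M$ Gaussians. Existing GMR methods minimize a surrogate or search locally, and their output can be far from the best approximation. We give a randomized algorithm whose output is within $\varepsilon$ of the global optimum in total variation, squared Hellinger distance or Jensen–Shannon divergence. It uses $2^{\mathrm{poly}(M/\varepsilon)}N\,\mathrm{poly}(d,\log N)$ arithmetic operations and makes no assumption on the weights, means or covariances. The method extends to any target density that can be evaluated, given a number of random draws that does not depend on the dimension. We also prove two hardness results for $M=2$: the running time cannot be made polynomial in $1/\varepsilon$, and no such scheme exists for the Kullback–Leibler divergence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

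## I. Introduction

Finite Gaussian mixtures are a standard representation of densities in Bayesian filtering and belief propagation. Let $\phi(x;\mu,\Sigma)=\phi(x;\theta)$ be the Gaussian density on $\mathbb R^d$ with mean $\mu$ and positive definite covariance $\Sigma$. A mixture of order $N$ has density
$$f(x)=\sum_{n=1}^N w_n\phi(x;\theta_n).$$
We write $\mathcal M_M$ for the set of Gaussian mixtures of order at most $M$. Each step of a recursive computation multiplies the order, so $f$ must regularly be replaced by some $g\in\mathcal M_M$ with $M\ll N$. This task is Gaussian mixture reduction (GMR).

Ideally, $g$ minimizes a divergence between the two densities. The total variation distance $\mathrm{TV}(f,g)=\frac12\int|f-g|$ is a natural choice because it bounds the error in the probability of every event. The resulting problem is nonconvex, has about $Md^2/2$ variables, and has no closed-form objective.

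Zhang, Zhang and Chen [1] discuss these obstacles for the Kullback–Leibler (KL) divergence. They propose to minimize a composite transportation divergence (CTD) instead, which for convex costs bounds the true divergence from above. This leaves open whether the best reduction itself can be approximated in time polynomial in the dimension. We settle this question for every fixed $M$ and fixed accuracy. Our contributions are as follows.

- **Global optimality.** For every Gaussian mixture $f$ we compute $\widetilde g\in\mathcal M_M$ with
$$\mathrm{TV}(f,\widetilde g)\le\inf_{g\in\mathcal M_M}\mathrm{TV}(f,g)+\varepsilon$$
in $2^{\mathrm{poly}(M/\varepsilon)}N\,\mathrm{poly}(d,\log N)$ operations. The exponent of $d$ is an absolute constant. The same holds for a class of bounded divergences. To our knowledge, no algorithm polynomial in $d$ had this guarantee, even for $M=2$ and fixed $\varepsilon$.

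- **Arbitrary targets.** The target need not be a mixture, smooth, or close to a mixture. It suffices to evaluate its density and to have $O(M\varepsilon^{-2}\log 2M)$ draws from it. With draws alone, statistical query algorithms need complexity $d^{\Omega(M)}$ [10].

- **Limits.** Already for $M=2$, it is hard to reach inverse polynomial accuracy in total variation, or constant accuracy in KL divergence.

Section II reviews earlier methods. Section III states the results and the algorithms, and Section IV concludes. The proofs are in the appendices.

## II. Existing Methods for Mixture Reduction

### A. Greedy and clustering-based approaches

Greedy methods [2], [3] merge components step by step. Clustering-based methods [4] alternate between assigning components to groups and replacing each group by one Gaussian. It is shown in [1] that many of the latter are majorization-minimization algorithms for a CTD.

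Even the global minimizer of a CTD can be a poor approximation. Take $f=(1-w)\phi(\cdot;0,1)+w\phi(\cdot;L,1)$ and $M=1$. The CTD with KL cost is minimized by moment matching, whose total variation error tends to $1$ as $L\to\infty$. The optimal error is at most $w$. Our guarantee concerns the error itself.

### B. Optimization-based approaches

Williams and Maybeck [5] use the integrated squared error, which has a closed form. The KL objective can be treated by a population or Monte Carlo EM algorithm [1]. Both objectives are minimized by local search, which can stop at a suboptimal point. Our algorithm needs no initial value and competes with all of $\mathcal M_M$.

### C. Sample-based approaches

The strongest guarantees we know of come from drawing samples from $f$ and running a robust learner. Suppose the optimal total variation error is at most $\eta$. Bakshi et al. [6] return a mixture of order $M$ with error $O(\eta^{c_M})$, for some $c_M>0$, in time $d^{O(M)}\mathrm{poly}_M(1/\eta)$. Liu and Moitra [7] reach error $\widetilde O(\eta)$ for constant $M$, under further assumptions and with an output that need not be a Gaussian mixture. For $d=1$, Li, Liu and Moitra [8] lose polylogarithmic factors in both the error and the order.

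The exponent of $d$ grows with $M$ in [6], [7] and in the recent density estimator [9]. This growth is unavoidable for statistical query algorithms [10]. In GMR, however, the density $f$ can be evaluated at any point. We use this to remove $M$ from the exponent of $d$ and to reach error $\eta+\varepsilon$ for every $\eta\in[0,1]$.

## III. Proposed Gaussian Mixture Reduction Method

### A. Optimization-based GMR with KL divergence

We first show that the difficulty with the KL objective noted in [1] is intrinsic. In our hardness results, inputs and outputs have rational parameters and time is measured in bit operations.

**Theorem 1 (Hardness for KL divergence).** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns, for every Gaussian mixture $f$, a mixture $\widetilde g\in\mathcal M_2$ with*
$$D_{\rm KL}(f\|\widetilde g)\le\inf_{g\in\mathcal M_2}D_{\rm KL}(f\|g)+1.$$

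The proof is in Appendix D. It exploits the unboundedness of the KL divergence, so we turn to bounded divergences.

### B. Optimization-based GMR with bounded divergences

**Definition 1 (Affinity).** An affinity is a concave, positively homogeneous function $\psi:[0,\infty)^2\to[0,\infty)$ with $\psi(1,1)=1$ and $\psi(u,v)\le\sqrt{uv}$. Its divergence is
$$D_\psi(f,g)=1-\int\psi(f(x),g(x))\,dx .$$

The choice $\min(u,v)$ gives total variation, and $\sqrt{uv}$ gives the squared Hellinger distance. The choice $\frac{u+v}{2}h_2(\frac u{u+v})$, with $h_2$ the binary entropy in bits, gives the Jensen–Shannon divergence. It is an affinity because $h_2(p)\le2\sqrt{p(1-p)}$ [11].

For our algorithms we count operations in exact real arithmetic. Elementary functions, $\psi$, its right derivative $\partial_2\psi$ in the second argument, and uniform or normal random numbers have unit cost. A symmetric eigendecomposition costs $O(d^3)$. Each "poly" denotes a polynomial with absolute degree and coefficients. Throughout, $0<\varepsilon\le1/2$.

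**Theorem 2 (Near-optimal reduction).** *For every affinity $\psi$ there is a randomized algorithm that, given any Gaussian mixture $f$ of order $N$ on $\mathbb R^d$, returns $\widetilde g\in\mathcal M_M$ such that*
$$D_\psi(f,\widetilde g)\le\inf_{g\in\mathcal M_M}D_\psi(f,g)+\varepsilon$$
*with probability at least $0.9$. It uses $2^{\mathrm{poly}(M/\varepsilon)}N\,\mathrm{poly}(d,\log N)$ operations.*

The factor $N$ comes only from evaluating $f$ and drawing a random component. The algorithm therefore also handles mixtures of exponential order when these two tasks are cheap. An example is the law of the output sequence of a hidden Markov model with Gaussian emissions.

For a general target we need a rough bound on the scale. For $\kappa\ge2$, let $\mathcal F_\kappa$ be the set of Gaussians with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ and arbitrary mean. Let $\mathcal M_{M,\kappa}$ consist of the members of $\mathcal M_M$ whose components lie in $\mathcal F_\kappa$.

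**Theorem 3 (Arbitrary targets).** *For every affinity $\psi$ there is a randomized algorithm with the following property. Let $f$ be any probability density on $\mathbb R^d$. Using $\lceil128M\varepsilon^{-2}\log(20M)\rceil$ independent draws from $f$, and $2^{\mathrm{poly}(M/\varepsilon)}\mathrm{poly}(d,\log\kappa)$ operations and evaluations of $f$, it returns $\widetilde g\in\mathcal M_M$ such that, with probability at least $0.9$,*
$$D_\psi(f,\widetilde g)\le\inf_{g\in\mathcal M_{M,\kappa}}D_\psi(f,g)+\varepsilon .$$

A superpolynomial dependence on the accuracy is necessary.

**Theorem 4 (No fully polynomial scheme).** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm achieves the guarantee of Theorem 2 for total variation and $M=2$ in time polynomial in the input length and $1/\varepsilon$.*

Theorems 2 and 3 are proved in Appendix C, and Theorem 4 in Appendix D. The method has two parts. For nonnegative functions $u$ and $v$, define their *overlap* by
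$$\mathrm{ov}(u,v)=\int\min(u,v).$$
For densities it equals $1-\mathrm{TV}(u,v)$ and is invariant under affine changes of coordinates. A covering algorithm finds a short list of Gaussians that overlap the relevant components of an optimal mixture, if only slightly. A refinement algorithm turns this list into a near-optimal mixture. We describe refinement first because covering uses it as a subroutine.

### C. The refinement algorithm

The input is a function $u\ge0$ that can be evaluated, a nonempty finite list $\mathcal S$ of Gaussians, an order $M$, an affinity $\psi$, and numbers $\beta,\varepsilon,\zeta\in(0,1/2]$. The goal is to maximize $A(g)=\int\psi(u,g)$.

To the current mixture $g$ we attach the test function
$$F_g(x)=\frac\varepsilon4\,\partial_2\psi\Big(u(x),\,g(x)+\frac{\varepsilon^2}{16}u(x)\Big).\tag{1}$$
If a competitor $g^*$ is noticeably better than $g$, then $F_g$ has a larger mean under some component of $g^*$ than under the matching component of $g$. The smoothed gradient and Hessian of $F_g$ at *one random point* then point toward that component of $g^*$, with a probability that does not depend on $d$. It is important not to average over the point. The average is essentially the ordinary gradient of $A$, which vanishes at every local optimum.

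Set
$$R=5\beta^{-4},\quad s=\frac1{2R},\quad\delta=\frac{\varepsilon^2}{32},\quad p=\tfrac12e^{-36R^5/\delta},\quad n_0=\Big\lceil\frac{128R^4d^2}{\delta^2}\Big\rceil,\quad T=\Big\lceil\frac{144MR^4}{\delta^2}\Big\rceil+1 .$$
Parameters $\theta=(\mu,\Sigma)$ carry the norm $\|\theta\|^2=\|\mu\|^2+\|\Sigma\|_F^2$. Let $\Pi$ be the projection onto the closed convex set $\mathcal K=\{\theta:\Sigma\succeq I/R\}$. It raises every eigenvalue below $1/R$ to $1/R$. For $\xi\in\mathbb R^d$, put
$$U(\xi)=\big(s^{-1/2}\xi,\ (2s)^{-1}(\xi\xi^\top-I)\big).$$
A *step from $\theta$ with test $F$* draws $X\sim N(0,(1-s)I)$ and $\xi_1,\dots,\xi_{n_0}\sim N(0,I)$ independently, and moves to
$$\theta^+=\Pi\Big(\theta+\frac{\delta}{36R^2}\widehat V\Big),\qquad\widehat V=\frac1{n_0}\sum_{i=1}^{n_0}F(X+\sqrt s\,\xi_i)\,U(\xi_i).\tag{2}$$

**Algorithm 1 (Refinement).**

1. Enumerate all $(\Gamma_1,\dots,\Gamma_M)\in\mathcal S^M$ and all probability vectors $w$ whose $M$ entries are multiples of $1/\lceil M/\delta\rceil$.
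2. For each choice, run $\lceil(M/p)^T\log(2/\zeta)\rceil$ independent trials. A trial starts from $g=\sum_mw_m\Gamma_m$ and repeats the following $T$ times: pick $m$ uniformly, and move the $m$th component by a step with test $F_g$, computed in fixed affine coordinates in which $\Gamma_m$ is standard normal.
3. For every mixture $g$ visited, estimate $A(g)=\mathbb E_{X\sim g}\,\psi(u(X)/g(X),1)$ by a median of means. Return the mixture with the largest estimate.

**Theorem 5 (Guarantee for refinement).** *Suppose $\int u\le1$. Fix $g^*\in\mathcal M_M$ such that each of its components has overlap at least $\beta$ with some member of $\mathcal S$. With probability at least $1-\zeta$, the output $\widetilde g$ of Algorithm 1 satisfies $A(\widetilde g)\ge A(g^*)-\varepsilon$. For every input, the number of operations and evaluations of $u$ is at most*
$$|\mathcal S|^M\,2^{\mathrm{poly}(M/(\beta\varepsilon))}\,\mathrm{poly}\big(d,\log(|\mathcal S|/\zeta)\big).$$

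The proof is in Appendix A.

### D. The covering algorithm

We next locate the Gaussians $Q$ that overlap $f$. Multiply both $f$ and $Q$ by a narrow Gaussian window placed near a draw from $f$. The windowed version of $Q$ is then close to the window itself, which is known. We widen the window slowly and follow $Q$ by refinement until the window disappears.

Candidates would multiply along the way, so we prune them at each width. The procedure $\mathrm{Peel}(u,\mathcal S,\alpha,\beta,\zeta)$ sets $k=\lceil4/\alpha\rceil$ and $u_0=u$. For $i=1,\dots,k$, it runs Algorithm 1 on $u_{i-1}$ and $\mathcal S$ with $M=1$, $\psi=\min$, overlap parameter $\beta$, accuracy $\alpha/4$ and failure probability $\zeta/k$. It calls the result $\Gamma_i$ and sets $u_i=(u_{i-1}-\Gamma_i)_+$. It returns $\{\Gamma_1,\dots,\Gamma_k\}$.

Given $\alpha\in(0,1/2]$ and $\kappa\ge2$, set
$$\beta=\frac{\alpha^2}{2^{12}},\qquad h=\frac{\beta^2}{C_0\{d+\log(\kappa/\beta)\}},\qquad t_0=0,\qquad t_j=\frac h\kappa(1+h)^{j-1}\quad(j\ge1),$$
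where $C_0$ is a sufficiently large absolute constant. Let $J$ be the first index with $t_J\ge8d\kappa/\alpha$, and let
$$\Lambda=\big\lceil2\{d\log(4\pi\kappa/h)+1/h+\log(8/\alpha)\}\big\rceil .$$

**Algorithm 2 (Covering).**

1. Draw $X\sim f$. Put $Y_0=0$ and $Y_j=Y_{j-1}+(t_j-t_{j-1})X+\sqrt{t_j-t_{j-1}}\,\xi_j$, with independent standard normal $\xi_j$.
2. Define the windows $L_0=1$ and $L_j=\phi(\cdot;Y_j/t_j,I/t_j)$ for $1\le j\le J$. Put $\mathcal S_J=\{L_J\}$.
3. For $j=J-1,\dots,0$, put
$$\mathcal S_j=\bigcup_z\mathrm{Peel}\big(2^{-z}fL_j,\ \mathcal S_{j+1},\ \alpha/16,\ \beta,\ 1/(2J)\big).$$
The integer $z$ guesses the normalizing constant of $fL_j$. It ranges over $[-\Lambda,\Lambda]$ when $j\ge1$, and equals $0$ when $j=0$.
4. Return $\mathcal S_0$.

**Theorem 6 (Guarantee for covering).** *Let $f$ be any density. Algorithm 2 uses one draw from $f$ and $2^{\mathrm{poly}(1/\alpha)}\mathrm{poly}(d,\log\kappa)$ operations and evaluations of $f$. It returns at most $\lceil64/\alpha\rceil$ Gaussians. For each fixed $Q\in\mathcal F_\kappa$ with $\mathrm{ov}(f,Q)\ge\alpha$, with probability at least $\alpha/4$, one of them has overlap at least $\alpha^2/2^{11}$ with $Q$.*

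The proof is in Appendix B. The complete method runs Algorithm 2 several times and passes the union of the lists to Algorithm 1.

### E. Connection with existing methods

The analysis of Algorithm 1 measures progress by a sum of costs between matched components, as a CTD does. In [1], components are matched to the original mixture and the cost is the objective. Here they are matched to an unknown optimal reduction, and the cost appears only in the proof. The form of Theorem 2 parallels the approximation scheme of Kumar, Sabharwal and Sen for $k$-means [12].

Several ingredients come from other work.

- Diakonikolas et al. [13] use queries to estimate smoothed gradients. They obtain $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(d)$ agnostic learners for functions of a few linear forms under a known Gaussian. In our problem no reference Gaussian is given, and covariances may differ in all $d$ directions.
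- Progress through a distinguishing test is the argument behind weak regularity [14], [15].
- The windows form Eldan's stochastic localization [16], in the formulation of [17]. We traverse it backward.
- Extending and pruning a short list goes back to Goldreich and Levin [18]. A version with covers is used in [19] to find the closest quantum product state.

A quantum counterpart of the case $M=1$, agnostic tomography of bosonic Gaussian states, is studied in [20].

## IV. Conclusion

For fixed order and accuracy, the best reduction in total variation can be approximated in time nearly linear in $N$ and polynomial in $d$, with no conditions on the mixture. The same method fits a near-optimal Gaussian mixture to any density that can be evaluated and sampled a few times.

These are complexity results. The constants are far too large for practical use, so we report no experiments, and we have not analyzed rounding errors. The integrated squared error is not covered. We also do not know whether the exponential dependence on $M$ is necessary for fixed $\varepsilon$.

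## Appendix A. Details Related to the Refinement Algorithm

### A. Overlap controls parameters

Write $\theta_0=(0,I)$. Bounds of the following kind are standard; see, for example, [6].

**Lemma 1.** *If $\mathrm{ov}(\phi(\cdot;\theta_0),\phi(\cdot;\theta))\ge\beta$ and $R=5\beta^{-4}$, then $\|\theta-\theta_0\|\le R$ and $I/R\preceq\Sigma\preceq RI$.*

*Proof.* Let $\lambda_i$ be the eigenvalues of $\Sigma$ and put $b=\beta^{-4}$. Since $\min(u,v)\le\sqrt{uv}$,
$$b\ge\Big(\int\sqrt{\phi(\cdot;\theta_0)\phi(\cdot;\theta)}\Big)^{-4}=\exp\{\mu^\top(I+\Sigma)^{-1}\mu\}\prod_i\Big\{1+\frac{(\lambda_i-1)^2}{4\lambda_i}\Big\}.$$
All factors are at least $1$, and the $i$th factor of the product is at least $\max(\lambda_i,1/\lambda_i)/4$. Hence $1/(4b)\le\lambda_i\le4b$. Also $\sum_i(\lambda_i-1)^2/(4\lambda_i)\le b$, so $\|\Sigma-I\|_F^2\le16b^2$. Finally, $\|\mu\|^2\le(1+4b)\log b\le5b^2$. ∎

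### B. One step

**Lemma 2.** *Let $F:\mathbb R^d\to[0,1]$ be measurable. Let $\theta,\theta^*\in\mathcal K$ satisfy $\|\theta^*-\theta_0\|\le R$, $\|\theta-\theta^*\|\le R$ and*
$$\int F\,\{\phi(\cdot;\theta^*)-\phi(\cdot;\theta)\}\ge\delta .$$
*Then, with probability at least $p$, the step (2) satisfies*
$$\|\theta^+-\theta^*\|^2\le\|\theta-\theta^*\|^2-\frac{\delta^2}{144R^2}.\tag{3}$$

*Proof.* Let $F_s(x)=\mathbb EF(x+\sqrt s\,\xi)$ with $\xi\sim N(0,I)$. This function is smooth with bounded derivatives, and
$$V(x):=\mathbb E\{F(x+\sqrt s\,\xi)U(\xi)\}=\big(\nabla F_s(x),\tfrac12\nabla^2F_s(x)\big).$$
For a unit vector $v$ and a symmetric matrix $B$ with $\|B\|_F=1$, we have $\mathbb E\langle v,\xi\rangle^2=1$ and $\mathbb E\langle B,\xi\xi^\top-I\rangle^2=2$. By the Cauchy–Schwarz inequality, for every $x$,
$$\|V(x)\|^2\le\frac1s+\frac1{2s^2}\le4R^2 .$$

Put $\Delta=\theta^*-\theta$ and $(\mu_r,\Sigma_r)=\theta+r\Delta$ for $r\in[0,1]$. Let $P_r=N(\mu_r,\Sigma_r-sI)$, whose covariance is at least $sI$. Then $\int F\phi(\cdot;\mu_r,\Sigma_r)=\mathbb E_{P_r}F_s$. The heat equation and integration by parts give
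$$\frac{d}{dr}\mathbb E_{P_r}F_s=\mathbb E_{P_r}\langle V,\Delta\rangle .$$
So $\mathbb E_{P_r}\langle V,\Delta\rangle\ge\delta$ for some $r$. Since $\langle V,\Delta\rangle\le2R^2$, the set $E=\{x:\langle V(x),\Delta\rangle\ge\delta/2\}$ has $P_r(E)\ge\delta/(4R^2)$.

We compare $P_r$ with the law $P=N(0,(1-s)I)$ of $X$. The eigenvalues $\lambda$ of $(\Sigma_r-sI)/(1-s)$ are at least $s$, and $\lambda-1-\log\lambda\le(\lambda-1)^2/\lambda$. As $\|(\mu_r,\Sigma_r)-\theta_0\|\le2R$,
$$D_{\rm KL}(P_r\|P)\le\frac{(2R)^2}{2s(1-s)^2}\le8R^3 .$$
The data processing inequality gives $P_r(E)\log\{1/P(E)\}\le8R^3+\log2\le9R^3$. Hence $P(E)\ge e^{-36R^5/\delta}=2p$.

Next, $\mathbb E\|U(\xi)\|^2=2Rd+R^2(d^2+d)\le4R^2d^2$. By Markov's inequality and the choice of $n_0$, given $X$ we have $\|\widehat V-V(X)\|\le\delta/(4R)$ with probability at least $1/2$. If also $X\in E$, then $\langle\widehat V,\Delta\rangle\ge\delta/4$ and $\|\widehat V\|\le3R$. The projection $\Pi$ does not increase the distance to $\theta^*\in\mathcal K$. With $\eta=\delta/(36R^2)$ we obtain
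$$\|\theta^+-\theta^*\|^2\le\|\Delta\|^2-\frac{\eta\delta}2+9\eta^2R^2=\|\Delta\|^2-\frac{\delta^2}{144R^2}.\qquad∎$$

### C. Proof of Theorem 5

The map $v\mapsto\psi(u,v)$ is concave and nonnegative on $[0,\infty)$, and it vanishes at $0$. It is therefore nondecreasing and subadditive, and
$$\psi(u,v+v')\le\psi(u,v)+\sqrt{uv'},\qquad0\le\partial_2\psi(u,v)\le\frac{\psi(u,v)}v\le\sqrt{u/v}\quad(v>0).\tag{4}$$
The second bound shows that the test (1) takes values in $[0,1]$. Put $\tau=\varepsilon^2/16$. Monotonicity, concavity and the first bound in (4) give
$$\begin{aligned}A(g^*)&\le\int\psi(u,g^*+\tau u)\le\int\psi(u,g+\tau u)+\frac4\varepsilon\int F_g\,(g^*-g)\\&\le A(g)+\frac\varepsilon4+\frac4\varepsilon\int F_g\,(g^*-g).\end{aligned}$$
Call $g$ *good* if $A(g)\ge A(g^*)-\varepsilon/2$. If $g$ is not good, then $\int F_g\,(g^*-g)>2\delta$.

Write $g^*=\sum_{m=1}^Mw_m^*\phi_m^*$, repeating a component with weight zero if necessary. One of the enumerated choices has $\mathrm{ov}(\Gamma_m,\phi_m^*)\ge\beta$ for all $m$ and $\|w-w^*\|_1\le\delta$. Consider a trial for this choice. If its current mixture $g=\sum_mw_m\phi_m$ is not good, then $\sum_mw_m\int F_g\,(\phi_m^*-\phi_m)>\delta$. Hence
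$$\int F_g\,(\phi_m^*-\phi_m)>\delta\quad\text{for some }m.\tag{5}$$

Let $\theta_m$ and $\theta_m^*$ be the parameters of $\phi_m$ and $\phi_m^*$ in the coordinates of $\Gamma_m$. Initially $\theta_m=\theta_0$. By Lemma 1, $\theta_m^*\in\mathcal K$ and $\|\theta_m^*-\theta_0\|\le R$. Call a step *productive* if (3) holds for the component that is moved.

Suppose all steps so far were productive and no good mixture has been visited. Then $\|\theta_m-\theta_m^*\|\le R$ for all $m$. By (5) and Lemma 2, the next step is productive with conditional probability at least $p/M$. By induction, with probability at least $(p/M)^T$, either the trial visits a good mixture or all $T$ steps are productive. The second case is impossible, because $\sum_m\|\theta_m-\theta_m^*\|^2$ starts at no more than $MR^2$ and would become negative.

Thus some trial visits a good mixture, except with probability $\zeta/2$. Let $n_1$ be the number of mixtures visited in all trials. For $X\sim g$, the variable $\psi(u(X)/g(X),1)$ has second moment at most $\int u\le1$. A median of means with $O(\varepsilon^{-2}\log(n_1/\zeta))$ draws per mixture therefore estimates all the values $A(g)$ within $\varepsilon/4$, except with probability $\zeta/2$. The selected mixture then has $A(\widetilde g)\ge A(g^*)-\varepsilon$.

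The cost bound follows because $T\log(M/p)$ is at most $\mathrm{poly}(M/(\beta\varepsilon))$. ∎

## Appendix B. Details Related to the Covering Algorithm

### A. Peeling

**Lemma 3.** *Suppose $\int u\le1$. Let $Q$ be a fixed Gaussian with $\mathrm{ov}(u,Q)\ge\alpha$ and with overlap at least $\beta$ with some member of $\mathcal S$. With probability at least $1-\zeta$, some output of $\mathrm{Peel}(u,\mathcal S,\alpha,\beta,\zeta)$ has overlap at least $\alpha^2/8$ with $Q$.*

*Proof.* Apply Theorem 5 in each round, conditionally on the earlier rounds. With probability at least $1-\zeta$,
$$\mathrm{ov}(u_{i-1},\Gamma_i)\ge\mathrm{ov}(u_{i-1},Q)-\alpha/4\quad\text{for all }i\le k.$$
The numbers $\mathrm{ov}(u_{i-1},\Gamma_i)=\int u_{i-1}-\int u_i$ sum to at most $1$, so one of them is at most $\alpha/4$. For this $i$ we have $\mathrm{ov}(u_{i-1},Q)\le\alpha/2$.

Now $u\le u_{i-1}+\sum_{l<i}\Gamma_l$, and $\mathrm{ov}(\cdot,Q)$ is monotone and subadditive. Hence $\sum_{l<i}\mathrm{ov}(\Gamma_l,Q)\ge\alpha/2$. This sum has fewer than $4/\alpha$ terms. ∎

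### B. The windows preserve overlap

For an integrable function $v\ge0$, put $Z_j(v)=\int vL_j$. Let $f_j=fL_j/Z_j(f)$ and $Q_j=QL_j/Z_j(Q)$.

**Lemma 4.** *Let $Q=\phi(\cdot;\mu,\Sigma)\in\mathcal F_\kappa$ satisfy $\mathrm{ov}(f,Q)\ge\alpha$. With probability at least $\alpha/2$ over step 1 of Algorithm 2, all of the following hold:*

1. *$\mathrm{ov}(f_j,Q_j)\ge\alpha/8$ and $|\log_2Z_j(f)|\le\Lambda$ for $0\le j\le J$;*
2. *$\mathrm{TV}(Q_j,Q_{j-1})\le\beta$ for $1\le j\le J$;*
3. *$\mathrm{TV}(Q_J,L_J)\le1/2$.*

*Proof.* Let $r=\min(f,Q)$ and $\rho=\int r\ge\alpha$. Write $\mathbb P_f$, $\mathbb P_Q$ and $\mathbb P_r$ for the laws of $(X,Y_1,\dots,Y_J)$ when $X$ has density $f$, $Q$ and $r/\rho$, respectively. Then
$$\rho\,\mathbb P_r\le\mathbb P_f,\qquad\rho\,\mathbb P_r\le\mathbb P_Q.\tag{6}$$

The density of $(Y_1,\dots,Y_j)$ given $X=x$ is $L_j(x)$ times a positive factor that does not involve $x$. So $\rho Z_j(f)/Z_j(r)$ and $\rho Z_j(Q)/Z_j(r)$ are likelihood ratios of $(Y_1,\dots,Y_j)$ with respect to $\mathbb P_r$. Under $\mathbb P_r$ they are nonnegative martingales with mean one. By the maximal inequality, with $\mathbb P_r$-probability at least $3/4$,
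$$Z_j(f)+Z_j(Q)\le\frac8\alpha Z_j(r)\quad\text{for all }j.\tag{7}$$

We next work under $\mathbb P_Q$. There $Q_j$ is the conditional law of $X$ given $Y_1,\dots,Y_j$. It is Gaussian, with some mean $m_j$ and covariance $S_j=(\Sigma^{-1}+t_jI)^{-1}$. The choice of $t_j$ gives
$$S_{j-1}/(1+h)\preceq S_j\preceq S_{j-1};$$
for $j=1$ this uses $\Sigma\preceq\kappa I$. The increment $m_j-m_{j-1}$ has law $N(0,S_{j-1}-S_j)$, and $S_{j-1}-S_j\preceq hS_{j-1}$. By the formula for the KL divergence between Gaussians, $D_{\rm KL}(Q_j\|Q_{j-1})$ is stochastically dominated by $\frac h2(d+\chi_d^2)$.

For $j\ge1$ we also have $Z_j(Q)=\phi(Y_j/t_j;\mu,\Sigma+I/t_j)$, and $Y_j/t_j$ has this same Gaussian law. Therefore
$$-2\log Z_j(Q)-\log\det\{2\pi(\Sigma+I/t_j)\}\sim\chi_d^2 .$$
The eigenvalues of $\Sigma+I/t_j$ lie in $[1/\kappa,2\kappa/h]$.

Put $\ell=d+\log(\kappa/\beta)$. Since $\mathbb Ee^{\chi^2_d/4}=2^{d/2}$,
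$$\mathbb P(\chi_d^2>2\beta^2/h)\le2^{d/2}e^{-C_0\ell/2}.$$
We have $J=O(h^{-2})=O(C_0^2e^{6\ell})$ and $\alpha/8\ge e^{-\ell}$. So $2J$ times this probability is at most $\alpha/8$ when $C_0$ is a large enough absolute constant. As $hd\le2\beta^2$, outside an event of $\mathbb P_Q$-probability at most $\alpha/8$ we have, for all $j\ge1$,
$$D_{\rm KL}(Q_j\|Q_{j-1})\le2\beta^2,\qquad|\log Z_j(Q)|\le d\log(4\pi\kappa/h)+1/h.\tag{8}$$

Since $X-Y_J/t_J\sim N(0,I/t_J)$,
$$\mathbb E_QD_{\rm KL}(Q_J\|L_J)=\mathbb E_Q\log\frac{Q_J(X)}{L_J(X)}=\frac12\log\det(I+\Sigma^{-1}/t_J)\le\frac{d\kappa}{2t_J}\le\frac\alpha{16}.$$
Outside another event of $\mathbb P_Q$-probability at most $\alpha/8$, we thus have
$$D_{\rm KL}(Q_J\|L_J)\le1/2.\tag{9}$$

By (6), the bounds (8) and (9) hold together with $\mathbb P_r$-probability at least $3/4$. So (7)–(9) hold with $\mathbb P_r$-probability at least $1/2$, and hence with $\mathbb P_f$-probability at least $\alpha/2$.

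On this event, Pinsker's inequality gives claims 2 and 3. From (7),
$$\mathrm{ov}(f_j,Q_j)\ge\frac{Z_j(r)}{\max\{Z_j(f),Z_j(Q)\}}\ge\frac\alpha8 .$$
Since $Z_j(r)\le\min\{Z_j(f),Z_j(Q)\}$, (7) also gives $\alpha/8\le Z_j(f)/Z_j(Q)\le8/\alpha$. Together with (8) and $Z_0(f)=1$, this proves claim 1. ∎

### C. Proof of Theorem 6

Condition on windows that satisfy Lemma 4. Say that level $j$ *succeeds* if some member of $\mathcal S_j$ has overlap at least $2\beta$ with $Q_j$. Level $J$ succeeds by claim 3.

Suppose level $j+1$ succeeds. By claim 2 and the triangle inequality, some member of $\mathcal S_{j+1}$ has overlap at least $\beta$ with $Q_j$. By claim 1, the algorithm tries $z=\lceil\log_2Z_j(f)\rceil$. For this $z$, the function $u=2^{-z}fL_j$ satisfies $f_j/2\le u\le f_j$. Hence $\int u\le1$ and $\mathrm{ov}(u,Q_j)\ge\alpha/16$. Since $(\alpha/16)^2/8=2\beta$, Lemma 3 shows that level $j$ succeeds with conditional probability at least $1-1/(2J)$.

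Level $0$ therefore succeeds with overall probability at least $(\alpha/2)(1/2)$. This is the assertion, because $Q_0=Q$ and $2\beta=\alpha^2/2^{11}$.

There are at most $J(2\Lambda+1)$ calls to Peel, each with a list of at most $(2\Lambda+1)\lceil64/\alpha\rceil$ Gaussians. Both $J$ and $\Lambda$ are at most $\mathrm{poly}(d,\log\kappa,1/\alpha)$. The cost bound follows from Theorem 5 with $M=1$. ∎

## Appendix C. Proofs of the Main Theorems

### A. Proof of Theorem 3

Put $\alpha=\varepsilon^2/(32M)$. Run Algorithm 2 independently $\lceil4\alpha^{-1}\log(20M)\rceil$ times, and let $\mathcal S$ be the union of the outputs. Then run Algorithm 1 on $u=f$ and $\mathcal S$, with overlap parameter $\alpha^2/2^{11}$, accuracy $\varepsilon/2$ and failure probability $1/20$. Since $|\mathcal S|\le\mathrm{poly}(M/\varepsilon)$, the cost is as stated.

Fix $g^*=\sum_mw_m^*\phi_m^*\in\mathcal M_{M,\kappa}$ whose divergence from $f$ is within $\varepsilon/4$ of the infimum. Call a component *heavy* if $\mathrm{ov}(f,\phi_m^*)\ge\alpha$, and *light* otherwise. By Theorem 6 and a union bound, with probability at least $19/20$ every heavy component has overlap at least $\alpha^2/2^{11}$ with a member of $\mathcal S$. Condition on such a list.

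Let $g_0$ be the sum of $w_m^*\phi_m^*$ over the light components. Then $\mathrm{ov}(f,g_0)\le M\alpha$, and the Cauchy–Schwarz inequality gives
$$\int\sqrt{fg_0}\le\Big\{\int\min(f,g_0)\int\max(f,g_0)\Big\}^{1/2}\le\sqrt{2M\alpha}=\frac\varepsilon4 .$$
Form $g'$ from $g^*$ by replacing each light component with the first member of $\mathcal S$. Monotonicity and (4) give
$$\int\psi(f,g')\ge\int\psi(f,g^*-g_0)\ge\int\psi(f,g^*)-\frac\varepsilon4 .$$
Theorem 5 applies to $g'$. With conditional probability at least $19/20$, the output satisfies $D_\psi(f,\widetilde g)\le D_\psi(f,g^*)+3\varepsilon/4$. ∎

### B. Proof of Theorem 2

Write $f=\sum_nw_n\phi_n$, keep $\alpha$ as above, and put $\kappa=5(2N/\alpha)^4$. Let $Q$ be any Gaussian with $\mathrm{ov}(f,Q)\ge\alpha$, and let $\mathcal I=\{n:\mathrm{ov}(\phi_n,Q)\ge\alpha/(2N)\}$. Then
$$\alpha\le\sum_n\mathrm{ov}(w_n\phi_n,Q)\le\sum_{n\in\mathcal I}w_n+\frac\alpha2 .$$
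So an index $n$ drawn according to the weights lies in $\mathcal I$ with probability at least $\alpha/2$. In that case, Lemma 1 shows that $Q\in\mathcal F_\kappa$ in coordinates in which $\phi_n$ is standard normal.

Modify each run of Algorithm 2 as follows. Draw $n$ according to the weights, change to these coordinates, run the algorithm with a fresh draw from $f$, and transform the output back. The modified run satisfies the conclusion of Theorem 6 for every Gaussian $Q$ with $\mathrm{ov}(f,Q)\ge\alpha$, with success probability at least $\alpha^2/8$.

With $\lceil8\alpha^{-2}\log(20M)\rceil$ modified runs, the proof of Theorem 3 applies to any $g^*\in\mathcal M_M$. After $O(Nd^3)$ preprocessing, each evaluation of $f$ or draw from $f$ costs $O(Nd^2)$. Since $\log\kappa=O(\log(N/\alpha))$, the cost is as stated. ∎

## Appendix D. Proofs of the Hardness Results

### A. Proof of Theorem 1

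We reduce from minimum bisection, which is NP-hard [21]. Take a graph with an even number $n$ of vertices. Create two coordinates for each edge and $n^3-\deg(v)$ private coordinates for each vertex $v$, and let $d$ be the total number. Let $C_v$ consist of the private coordinates of $v$ and the coordinates of its edges.

For a vertex set $S$, put $C_S=\bigcup_{v\in S}C_v$. Then $|C_S|=n^3|S|+\mathrm{cut}(S)$. A partition $(S_1,S_2)$ thus has the integer value
$$\mathrm{val}(S_1,S_2):=\frac1n\sum_{m=1}^2|S_m|\,|C_{S_m}|=n^2(|S_1|^2+|S_2|^2)+\mathrm{cut}(S_1).$$
Its minimum $\mathrm{val}^*$ is attained exactly at the minimum bisections.

Put $\sigma=2^{d^2}$. Let $\Sigma_S$ be diagonal, with entries $\sigma^2$ on $C_S$ and $1$ elsewhere. Let $f=n^{-1}\sum_v\phi(\cdot;0,\Sigma_{\{v\}})$. Minimizing the KL divergence amounts to minimizing $\mathcal E(g)=-\int f\log g$. For an optimal partition, the equal mixture of $\phi(\cdot;0,\Sigma_{S_1})$ and $\phi(\cdot;0,\Sigma_{S_2})$ shows that
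$$\inf_{g\in\mathcal M_2}\mathcal E(g)\le\mathrm{val}^*\log\sigma+O(d).\tag{10}$$

Conversely, let $g$ have components $Q_1,Q_2$. Let $E_1=\{Q_1\ge Q_2\}$, and let $E_2$ be its complement. Let $p_{vm}$ be the probability of $E_m$ under component $v$ of $f$, and put $p_m=n^{-1}\sum_vp_{vm}$. Terms with $p_m=0$ are omitted below. Let $\Omega_m$ be the covariance of $f$ conditioned on $E_m$. We have $g\le Q_m$ on $E_m$, and moment matching minimizes the cross-entropy among Gaussians. Hence
$$\mathcal E(g)\ge\frac12\sum_mp_m\log\det\Omega_m .$$

A real random variable with density at most $b$ has variance at least $1/(12b^2)$. So conditioning $N(0,\Sigma)$ on an event of probability $q$ leaves a covariance of at least $q^2\Sigma/2$. By the law of total covariance,
$$\Omega_m\succeq\frac1{2np_m}\sum_vp_{vm}^3\Sigma_{\{v\}}.\tag{11}$$

Put $\tau=1/(4d)$. By sampling, we find with high probability in polynomial time sets $T_m$ such that
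$$\{v:p_{vm}\ge2\tau\}\subseteq T_m\subseteq\{v:p_{vm}\ge\tau\}.$$
The right side of (11) is diagonal. Its diagonal entries are at least $p_m^2/2$ by Jensen's inequality, and those on $C_{T_m}$ are at least $\tau^3\sigma^2/(2n)$. Using $p_m\log p_m\ge-1$, we get
$$\mathcal E(g)\ge\sum_mp_m|C_{T_m}|\log\sigma-O(d\log d).$$

Each vertex $v$ lies in some $T_m$. Among these indices choose $m(v)$ with $|C_{T_m}|$ smallest, and put $v$ in $S_{m(v)}$. Then $S_m\subseteq T_m$, and
$$\sum_mp_{vm}|C_{T_m}|\ge(1-2\tau)|C_{T_{m(v)}}|\ge|C_{S_{m(v)}}|-\tfrac12 .$$
Averaging over $v$ gives $\mathcal E(g)\ge\{\mathrm{val}(S_1,S_2)-\frac12\}\log\sigma-O(d\log d)$. If $g$ is within $1$ of optimal and $n$ is large, comparison with (10) forces $\mathrm{val}(S_1,S_2)<\mathrm{val}^*+1$. So $(S_1,S_2)$ is a minimum bisection. ∎

### B. Proof of Theorem 4

A two-component mixture becomes centrally symmetric once the direction between its means is projected out. We construct an $f$ for which it is hard to find the direction that removes the most skewness.

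**Step 1: A cubic form.** Take a 3-regular graph on $n\ge6$ vertices, with independence number $\iota\ge2$. Computing $\iota$ is NP-hard [21]. Let $q(x)$ be the vector with entries $x_i^2$ for the vertices $i$ and $\sqrt2x_ix_j$ for the edges $ij$. The Motzkin–Straus theorem [22] states that $\min_{\|x\|=1}\|q(x)\|^2=1/\iota$. Its use for the hardness of cubic forms goes back to [23]. Clearly also $\|q(x)\|\le\|x\|^2$.

Write $q_k(x)=x^\top A_kx$. The symmetric matrices $A_k$ are orthonormal, and $\sum_kA_k^2=\frac52I$. Let $\mathsf T$ be the symmetric 3-tensor with $\mathsf T(z,z,z)=3\langle y,q(x)\rangle$ for $z=(x,y)$.

For a unit vector $a=(x,y)$, let $\mathsf T_a=(I-aa^\top)^{\otimes3}\mathsf T$ be the restriction of $\mathsf T$ to $a^\perp$. In Frobenius norm,
$$\|\mathsf T_a\|^2=\|\mathsf T\|^2-3\|\mathsf T(a,\cdot,\cdot)\|^2+3\|\mathsf T(a,a,\cdot)\|^2-\mathsf T(a,a,a)^2 .$$
Here
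$$\|\mathsf T(a,\cdot,\cdot)\|^2=5-4\|y\|^2,\qquad\mathsf T(a,a,\cdot)=\Big(2\sum_ky_kA_kx,\ q(x)\Big),\qquad\mathsf T(a,a,a)^2\le9\|y\|^2.$$
Since $\iota\ge2$, it follows that
$$\|\mathsf T_a\|^2-\|\mathsf T\|^2+15\ge3\|y\|^2+\frac3\iota(1-\|y\|^2)^2\ge\frac3\iota .$$
Equality holds for $y=0$ and a minimizing $x$. Therefore
$$\min_a\|\mathsf T_a\|^2=\|\mathsf T\|^2-15+3/\iota,\tag{12}$$
and knowing this minimum within $1/n^2$ determines $\iota$.

**Step 2: From absolute moments to Frobenius norms.** For a symmetric 3-tensor $\mathsf S$, define the Hermite polynomial
$$H_{\mathsf S}(z)=\mathsf S(z,z,z)-3\sum_i\mathsf S(e_i,e_i,z).$$
For standard normal $Z$, the variable $H_{\mathsf S}(Z)$ has second moment $6\|\mathsf S\|^2$ and is orthogonal to linear functions. Its conditional mean given the projection of $Z$ on a subspace is the Hermite polynomial of the restricted tensor.

Let $K$ and $\nu$ be large integers, to be chosen below. Add a second block of $3\nu$ coordinates $z'$, carrying the tensor
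$$\mathsf T'(z',z',z')=K\nu^{-1/2}\sum_{i=1}^\nu z'_{3i-2}z'_{3i-1}z'_{3i}.$$
Put $\Psi(a)=\sqrt{2/\pi}\,(K+3\|\mathsf T_a\|^2/K)$. We claim that, for unit vectors $a$ and $a'$ in the two blocks, both
$$\mathbb E\big|H_{\mathsf T_a}+H_{\mathsf T'}\big|\qquad\text{and}\qquad\min_c\mathbb E\big|H_{\mathsf T_a}+H_{\mathsf T'_{a'}}+\langle c,Z\rangle\big|\tag{13}$$
equal $\Psi(a)+O(\mathrm{poly}(n)K^{-3}+K\nu^{-1/2})$, provided $K$ exceeds a fixed polynomial in $n$.

First, $\|\mathsf T'-\mathsf T'_{a'}\|^2\le3\|\mathsf T'(a',\cdot,\cdot)\|^2=O(K^2/\nu)$, so we may replace $\mathsf T'_{a'}$ by $\mathsf T'$. Changing two signs within a triple preserves $H_{\mathsf T'}$. Averaging over these symmetries and using convexity, we may take $c$ in the first block.

Given the first two coordinates of each triple, $H_{\mathsf T'}/K$ is centered normal with a variance $v$ that satisfies $\mathbb E|\sqrt v-1|\le\sqrt{8/\nu}$. At a cost of $O(K\nu^{-1/2})$, we may thus replace $H_{\mathsf T'}$ by $K\xi$, with $\xi\sim N(0,1)$ independent of the first block. Uniformly in $b\in\mathbb R$,
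$$\mathbb E|b+K\xi|=\sqrt{2/\pi}\,\{K+b^2/(2K)\}+O(b^4/K^3).$$
For $\|c\|\le1$ this gives
$$\mathbb E\big|H_{\mathsf T_a}+\langle c,Z\rangle+K\xi\big|=\Psi(a)+\frac{\|c\|^2}{\sqrt{2\pi}K}+O(\mathrm{poly}(n)K^{-3}).$$
The left side is convex in $c$ and is larger on the unit sphere than at $0$. Its minimum therefore lies in the unit ball, which proves the claim.

**Step 3: The mixture.** Let $\gamma$ be the standard normal density on the space under consideration. Let $O^*$ hide factors polynomial in $n$, $K$ and $\nu$. Take a unit vector $v$, a symmetric matrix $B$ with $\|B\|_F=O^*(1)$, and a small $t>0$. Define
$$g_{v,B}=\frac12\sum_\pm\phi\big(\cdot;\ \pm tv,\ I-t^2vv^\top\pm2t^2B\big).$$
Its moment generating function, divided by that of $\gamma$, is
$$e^{-t^2\langle v,z\rangle^2/2}\cosh\big(t\langle v,z\rangle+t^2z^\top Bz\big)=1+t^3\langle v,z\rangle z^\top Bz+O(t^4).$$
This identifies the first three derivatives of $g_{v,B}$ at $t=0$. The fourth derivative of each component is that component times a polynomial of degree at most $8$ with coefficients $O^*(1)$. By Taylor's theorem,
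$$\|g_{v,B}-\gamma(1+t^3H_{\mathsf S})\|_1=O^*(t^4),\qquad\text{where }\mathsf S(z,z,z)=\langle v,z\rangle z^\top Bz.\tag{14}$$

The cubic form of $\mathsf T+\mathsf T'$ is a sum of $k_0=5n/2+\nu$ terms $\langle v_k,z\rangle z^\top B_kz$. Let $f=k_0^{-1}\sum_kg_{v_k,k_0B_k}$. Then
$$\|f-\gamma\{1+t^3(H_{\mathsf T}+H_{\mathsf T'})\}\|_1=O^*(t^4).\tag{15}$$
Rounding $\sqrt2$ to polynomially many bits preserves (15).

**Step 4: The optimal reduction.** For every unit $a$, the cubic form of $\mathsf T-\mathsf T_a$ equals $\langle a,z\rangle z^\top Bz$ for some $B$ with $\|B\|_F\le7\|\mathsf T\|$. By (14) and (15),
$$\|f-g_{a,B}\|_1=t^3\,\mathbb E\big|H_{\mathsf T_a}+H_{\mathsf T'}\big|+O^*(t^4).\tag{16}$$

Conversely, let $g\in\mathcal M_2$. Choose unit vectors $a$ and $a'$ in the two blocks whose span contains the difference of its means. Let $\bar f$ and $\bar g$ be the marginals of $f$ and $g$ on the orthogonal complement of this span. Then $\bar g$ is symmetric about some point $c$, so
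$$\|f-g\|_1\ge\|\bar f-\bar g\|_1\ge\tfrac12\|\bar f-\bar f(2c-\cdot)\|_1 .$$
Put $H=H_{\mathsf T_a}+H_{\mathsf T'_{a'}}$, an odd polynomial. By (15), up to $O^*(t^4)$ in $L^1$,
$$\bar f(z)-\bar f(2c-z)=\gamma(z)-\gamma(z-2c)+t^3\{(H\gamma)(z)+(H\gamma)(z-2c)\}.$$
If $\|c\|\le t^2$, the right side equals $2\{t^3H(z)-\langle c,z\rangle\}\gamma(z)$ up to $O^*(t^4)$ in $L^1$. If $\|c\|>t^2$, its $L^1$ norm is at least a constant times $t^2$, minus $O^*(t^3)$. In both cases, once $1/t$ exceeds a fixed polynomial in $n$, $K$ and $\nu$,
$$\|f-g\|_1\ge t^3\min_c\mathbb E|H+\langle c,Z\rangle|-O^*(t^4).\tag{17}$$

Choose $K$, then $\nu$, then $1/t$ as sufficiently large polynomials in $n$, and put $\omega=1/(4n^2K)$. By (13), (16) and (17),
$$\inf_{g'\in\mathcal M_2}\|f-g'\|_1\le t^3(\min\Psi+\omega),\qquad\|f-g\|_1\ge t^3\{\Psi(a)-\omega\}.$$

Suppose $g$ is within $\varepsilon=t^3\omega$ of optimal in total variation. Then $\Psi(a)\le\min\Psi+4\omega$, so $\|\mathsf T_a\|^2$ is within $1/(2n^2)$ of the minimum in (12). The vector $a$ is read off from the means of $g$, and so $g$ determines $\iota$. Both the input length and $1/\varepsilon$ are polynomial in $n$, which proves the theorem. ∎
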